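# The Price of a Shared Seed in Byzantine-Robust Sparsified Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparsification masks are often generated from a seed that the server shares with the workers. Gupta et al. (2025) suggest this for their Byzantine-robust algorithm RoSDHB. The seed, however, also tells the Byzantine workers every future mask. We determine what this knowledge is worth when the losses are fixed before the seed is drawn. At compression ratio $\alpha$, it raises the error floor of RoSDHB by a factor of order at least $\alpha$. No other choice of masks recovers the savings: with a short shared seed, every zero-respecting sparsified algorithm needs as much communication as uncompressed gradient descent, up to a logarithm, to reach the optimal order of error. Dense sketches escape this barrier. With one fixed public sketch per worker, the slowdown against $f$ Byzantine workers is $\tilde O(1+\alpha/f)$.

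## 1 Introduction

Distributed learning must cope with limited bandwidth and with *Byzantine* workers, which may send arbitrary messages. Gradient sparsification addresses the first difficulty and robust aggregation the second. Byz-DASHA-PAGE (Rammal et al., 2024) combines the two under a bound on the Hessian variance. RoSDHB (Gupta et al., 2025) removes that bound by using server-side momentum and a mask common to all workers. Its authors remark that the masks need not be transmitted if they come from a shared seed.

Both analyses require each mask to be independent of the current model. With a shared seed this independence can fail, because workers who know the next mask also influence the next model. The failure might seem harmless, since the honest losses do not depend on the seed. We ask:

> *Can sparsification still save communication when the Byzantine workers know the seed?*

Under the assumptions of RoSDHB, essentially it cannot. The Byzantine workers can write the seed into the model, and the honest losses can read it there.

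**We make three contributions.**

1. One round of foresight suffices to break the guarantee of RoSDHB (Theorem 1).
2. Our main result is a lower bound for all zero-respecting sparsified algorithms, including those with adaptive, worker-specific masks. At the optimal order of error it is tight up to a logarithm (Theorem 2).
3. We give an algorithm that saves communication although all its randomness is public from the start (Theorem 3).

The table shows the factor by which the number of rounds exceeds that of uncompressed robust gradient descent. It assumes high dimension, a small enough Byzantine fraction, and target error of the optimal order $\frac fnG^2$.

| Compression | Randomness | Slowdown |
|---|---|---|
| RoSDHB | fresh | $O(\alpha)$ (Gupta et al., 2025) |
| best masks | fresh | $O(1+\alpha/f)$ (Proposition 1, a benchmark) |
| RoSDHB | shared seed | target never reached for large $\alpha$ (Theorem 1) |
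| best masks | short shared seed | $\tilde\Theta(\alpha)$ (Theorem 2) |
| fixed dense sketches | shared seed of $\tilde O(d)$ bits | $\tilde O(1+\alpha/f)$ (Theorem 3) |

Section 2 gives the model and earlier work. Section 3 presents the negative results, Section 4 the algorithm, and Section 5 the remaining questions. Full proofs are in the appendices.

## 2 Problem Setting & Background

Throughout, $c$ and $C$ denote positive absolute constants.

**Distributed learning.** There are $n$ workers. A fixed, unknown set $\mathcal B$ of $f$ of them is Byzantine, with $1\le f<n/2$. The others form the set $\mathcal H$. Write $h=n-f$ and $\delta=f/n$. Honest worker $i$ holds a differentiable loss $\mathcal L_i:\mathbb R^d\to\mathbb R$, and $\mathcal L_{\mathcal H}$ is the average of these losses. Starting from $\theta^0=0$, the server seeks $\hat\theta$ with $\|\nabla\mathcal L_{\mathcal H}(\hat\theta)\|^2\le\epsilon$.

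**Assumption 1 (Smoothness).** $\nabla\mathcal L_{\mathcal H}$ is $L$-Lipschitz, and $\mathcal L_{\mathcal H}(0)-\inf\mathcal L_{\mathcal H}\le\Delta$.

**Assumption 2 ($(G,B)$-gradient dissimilarity).** For all $\theta$,
$$\tfrac1h\textstyle\sum_{i\in\mathcal H}\|\nabla\mathcal L_i(\theta)-\nabla\mathcal L_{\mathcal H}(\theta)\|^2\le G^2+B^2\|\nabla\mathcal L_{\mathcal H}(\theta)\|^2 .$$

We put $\Gamma=L\Delta/\epsilon$ and $H=1+B^2+G^2/\epsilon$, and assume $\Gamma\ge1$.

**Byzantine-robustness.** A rule $F$ is *$(f,\kappa)$-robust* if, for any $n-f$ of its inputs, the squared distance from its output to their mean is at most $\kappa$ times their variance. The coordinate-wise trimmed mean (CWTM) discards the $f$ largest and $f$ smallest values in each coordinate and averages the rest. It has $\kappa\le C\delta$ when $f\le n/3$, and an error of order $\delta G^2$ is unavoidable (Allouah et al., 2023a). Gradient descent with a robust rule needs $O(\Gamma)$ steps when $\kappa(B^2+G^2/\epsilon)\le1/2$ (Allouah et al., 2023b).

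**Sparsification.** Each worker may send $k$ numbers per round, and $\alpha=d/k$.

**Definition 1.** In each round of a *sparsified algorithm*, the server sends each worker a query $(\theta,M)$ with $M\subseteq[d]$ and $|M|\le k$. Queries may differ between workers and depend on all earlier replies. Honest worker $i$ returns the coordinates of $\nabla\mathcal L_i(\theta)$ in $M$. The algorithm is *zero-respecting* if a coordinate of a queried point, or of the output, is nonzero only when some worker has already returned a nonzero value for it.

RoSDHB draws one mask $M_t$ per round and sets, from $m_i^0=0$,
$$m_i^t=\beta m_i^{t-1}+(1-\beta)\alpha\,\nabla\mathcal L_i(\theta^{t-1})\odot\mathbf 1_{M_t},\qquad \theta^t=\theta^{t-1}-\gamma F(m_1^t,\dots,m_n^t).$$
With CWTM it is zero-respecting. So is full-gradient Byz-DASHA-PAGE with RandK and CWTM, at two rounds per iteration after its initialization.

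**Definition 2.** Randomness is *fresh* if the coins of a round are drawn after all earlier replies have arrived. An algorithm has an *$\ell$-bit shared seed* if it is deterministic given a uniform $\omega\in\{0,1\}^\ell$ known to all workers from the start.

In both cases, $\mathcal H$ and the losses are fixed before any randomness is drawn. Byzantine workers know the losses and are computationally unbounded.

The following benchmark, proved in Appendix D, shows that our lower bound is caused by the seed and not by masks as such. Related savings come from client subsampling (Allouah et al., 2024).

**Proposition 1.** If $\delta H\le c$, a zero-respecting sparsified algorithm with fresh randomness attains $\mathbb E\|\nabla\mathcal L_{\mathcal H}(\hat\theta)\|^2\le\epsilon$ in $O(\Gamma(1+\alpha H/n+n/k))$ rounds.

**Compression, robustness and public randomness.** Common masks appear already in Data and Diggavi (2020), and Egger et al. (2025) draw common search directions from a shared seed. Shestakov et al. (2026) use fresh sketches together with trusted data. Dong (2026) explicitly assumes that masks cannot be predicted. Error-feedback methods allow deterministic compressors, but their slowdown is at least linear in $\alpha$ (Rammal et al., 2024; Li et al., 2026).

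The closest lower bound is that of Huang et al. (2022), who prove a linear slowdown without Byzantine workers for a worst-case compressor. It does not apply when the algorithm chooses its masks, as Proposition 1 shows. Adversaries who see an algorithm's coins have been studied in streaming (Ajtai et al., 2022) and in targeted poisoning. In the latter setting, Chornomaz et al. (2025) show that public randomness is as good as private randomness. We find the opposite here.

## 3 Limits of Seeded Sparsification

### 3.1 An attack on RoSDHB

Let $\kappa_0=f/(n-2f)$.

**Theorem 1.** Consider RoSDHB with CWTM, any $\gamma>0$ and any $\beta\in[0,1)$. Let $L>0$ and $0<\epsilon<\alpha\kappa_0(G^2+B^2\epsilon)$. There are smooth losses satisfying Assumptions 1 and 2, with finite $\Delta$, such that for every mask sequence, Byzantine workers who know the next mask can enforce
$$\|\nabla\mathcal L_{\mathcal H}(\theta^t)\|^2=\epsilon\quad\text{for all }t\ge0 .$$

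*Proof sketch.* A tiny perturbation of the model encodes the next mask. At the perturbed model, the heterogeneity is concentrated on the masked coordinates, where only $f$ honest workers carry the gradient. CWTM discards them. See Appendix A. ∎

With fresh masks, Gupta et al. prove a floor of $216\kappa G^2/(1-\kappa B^2)$ when $\kappa B^2\le1/7$. With a shared seed, the floor is at least $\alpha\kappa_0G^2$. It is infinite once $f/n>1/(2+\alpha B^2)$, whereas the breakdown point without compression is $1/(2+B^2)$ (Allouah et al., 2023b). This does not contradict their theorem, but it shows that the theorem does not extend to the seeded implementation.

### 3.2 A lower bound for all masks

A server might resist this attack by rounding the model, adapting its masks, or returning to old points to identify the attackers. The next theorem covers all such defenses.

**Theorem 2.** Let $G>0$, $B\ge0$ and $\epsilon=\mu\frac fnG^2$ with $\mu\ge1$, and suppose $\Gamma\ge C$. Consider a zero-respecting sparsified algorithm with an $\ell$-bit shared seed, $\ell\ge1$, that runs for $T$ rounds. Assume one of the following.

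(a) $d\ge C\ell\,(n\mu\Gamma)^5$ and $\displaystyle T\le c\,\frac{L\Delta}{\epsilon}\Big(1+\frac{\alpha}{\mu\log(n\Gamma)}\Big)$.

(b) $d\ge C(n\mu)^5$ and $\displaystyle T\le \frac{c\,\alpha}{\mu\log n}$, with $\ell$ arbitrary.

Then there are a set $\mathcal H$ and losses satisfying Assumptions 1 and 2 such that, for at least $3/4$ of the seeds, the Byzantine workers can force $\|\nabla\mathcal L_{\mathcal H}(\hat\theta)\|^2>\epsilon$.

*Proof sketch.* The loss hides a chain of coordinates, in the manner of Carmon et al. (2020) and Arjevani et al. (2023). Each is visible only near the mean of vectors held by the workers. A server that locates this mean quickly must use many workers. Its estimate is then correlated with their individual vectors, by a fingerprinting argument (Bun et al., 2014; Cai et al., 2023).

Some of these workers are Byzantine, and they hold different vectors for different seeds. Runs with different seeds therefore visit disjoint regions. In the region of each seed, we patch the honest losses so that the workers asked about the hidden coordinate report zero.

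Patches that cancel exactly over $\mathcal H$ would reveal $\mathcal H$ to a server that inspects them later. We therefore balance them over all $n$ workers. Their honest average is then $O(\sqrt{\log(n\Gamma)/n})$. The regions are separated by a distance of this same order, which keeps $\mathcal L_{\mathcal H}$ smooth. See Appendix B. ∎

**On tightness.** Let $\mu$ be a large constant and $\delta(1+B^2)\le c$. Sending full gradients in $\lceil\alpha\rceil$ pieces takes $O(\alpha\Gamma)$ rounds and no randomness. Part (a) matches this up to $\log(n\Gamma)$. In the same regime, fresh masks need only $O(\Gamma(1+\alpha/f))$ rounds. For $\alpha\ge f$, sharing the seed thus costs a factor of order at least $f/\log(n\Gamma)$.

**Long seeds.** In this regime, part (b) says that any seed length leaves a cost of $\Omega(d/\log n)$ numbers per worker. This holds even on problems that uncompressed descent solves in $O(1)$ steps.

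## 4 Our Algorithm: Robust Fixed Sketches (RoFS)

### 4.1 Description of RoFS

Let $q=\lfloor cn/H\rfloor$, and let $s$ be the least even integer above $C(\frac dq\log(2\Gamma)+\log n)$. The seed defines matrices $A_1,\dots,A_n\in\{\pm s^{-1/2}\}^{s\times d}$ whose signs are uniform and $2qs$-wise independent. The standard construction by a random polynomial over a finite field uses $O(qs\log(nsd))=\tilde O(d+n)$ bits. The matrices never change.

> **Algorithm 1 (RoFS).** Start from $\theta=0$ and repeat:
> 1. The server broadcasts $\theta$. Worker $i$ returns $y_i=A_i\nabla\mathcal L_i(\theta)$ over $\lceil s/k\rceil$ rounds.
> 2. The server keeps the set $J$ of the $n-2q$ replies of smallest norm and sets $R=\frac1n\sum_{i\in J}A_i^\top y_i$.
> 3. If $\|R\|\le\frac78\sqrt\epsilon$, it outputs $\theta$.
> 4. Otherwise it rounds $R/\|R\|$ to a nearest point $v\in\frac1{3\sqrt d}\mathbb Z^d$ and sets $\theta\leftarrow\theta-\frac{\sqrt\epsilon}{4L}v$.

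### 4.2 Analysis of RoFS

**Theorem 3.** Suppose Assumptions 1 and 2 hold and $\delta H\le c$. With probability at least $1-e^{-d}$ over the seed, simultaneously for all Byzantine strategies, RoFS outputs $\hat\theta$ with $\|\nabla\mathcal L_{\mathcal H}(\hat\theta)\|^2\le\epsilon$ within
$$O\Big(\frac{L\Delta}\epsilon\Big(1+\frac{\log n}k+\frac{\alpha H}n\log(2\Gamma)\Big)\Big)\ \text{rounds}.$$

*Proof sketch.* Rounding confines the model to $(C\Gamma)^d$ points. Dense sketches with norm filtering fail at a given point with probability $(2\Gamma)^{-Cd}$, so they succeed at all of these points. See Appendix C. ∎

Covering the parameter space is an idea of Chen et al. (2017) and Yin et al. (2018). Norm filtering of compressed messages is used by Ghosh et al. (2021).

**Comparison with RoSDHB and Byz-DASHA-PAGE.** Since $H/n\le c/f$, the slowdown is $O(1+\frac\alpha f\log(2\Gamma))$ when $k\ge\log n$. With fresh masks, RoSDHB has slowdown $O(\alpha)$, and Byz-DASHA-PAGE has $O(1+\alpha\sqrt{f/n})$ if the Hessian variance is $O(L)$. Our compression term improves on the first when $f\gg\log(2\Gamma)$ and on the second when $f^3\gg n\log^2(2\Gamma)$. RoFS needs neither fresh randomness nor a Hessian-variance bound. In exchange, it needs a small Byzantine fraction, a long seed and dense matrix products.

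## 5 Concluding Remarks

Unpredictability of the masks is a substantive assumption in Byzantine-robust sparsified learning. Where possible, the simple remedy is to draw each mask only after the previous replies have arrived. Where all randomness must be published in advance, dense sketches preserve the savings.

Our instances are worst-case constructions, and we make no empirical claim. We have not proved Theorem 2(a) for arbitrarily long seeds or without the zero-respecting condition. We also do not know whether dense sketches need a long seed.

## References

- Ajtai, Braverman, Jayram, Silwal, Sun, Woodruff, Zhou (2022). The white-box adversarial data stream model. PODS.
- Allouah, Farhadkhani, Guerraoui, Gupta, Pinot, Stephan (2023a). Fixing by mixing. AISTATS.
- Allouah, Guerraoui, Gupta, Pinot, Rizk (2023b). Robust distributed learning: tight error bounds and breakdown point under data heterogeneity. NeurIPS.
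- Allouah et al. (2024). Byzantine-robust federated learning: impact of client subsampling and local updates. ICML.
- Arjevani et al. (2023). Lower bounds for non-convex stochastic optimization. Math. Program.
- Bun, Ullman, Vadhan (2014). Fingerprinting codes and the price of approximate differential privacy. STOC.
- Cai, Wang, Zhang (2023). Score attack. arXiv:2303.07152.
- Carmon, Duchi, Hinder, Sidford (2020). Lower bounds for finding stationary points I. Math. Program.
- Chen, Su, Xu (2017). Distributed statistical machine learning in adversarial settings. POMACS.
- Chornomaz, Koren, Moran, Waknine (2025). Agnostic learning under targeted poisoning. arXiv:2506.03075.
- Data, Diggavi (2020). Byzantine-resilient SGD in high dimensions on heterogeneous data. arXiv:2005.07866.
- Dong (2026). Projected penalty-gradient tracking for communication-efficient Byzantine-resilient federated learning. arXiv:2611.22929.
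- Drineas, Mahoney, Muthukrishnan (2006). Sampling algorithms for $\ell_2$ regression and applications. SODA.
- Egger, Bakshi, Bitar (2025). Byzantine-resilient zero-order optimization for communication-efficient heterogeneous federated learning. arXiv:2502.00193.
- Ghosh et al. (2021). Communication-efficient and Byzantine-robust distributed learning with error feedback. IEEE JSAIT.
- Gupta, Honsell, Xu, Gupta, Neglia (2025). Reconciling communication compression and Byzantine-robustness in distributed learning. arXiv:2508.17129.
- Hoeffding (1963). Probability inequalities for sums of bounded random variables. JASA.
- Huang, Chen, Yin, Yuan (2022). Lower bounds and nearly optimal algorithms in distributed learning with communication compression. NeurIPS.
- Li, Liu, Yi (2026). Accelerating Byzantine-robust distributed learning with compressed communication via double momentum and variance reduction. arXiv:2603.15144.
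- Rammal, Gruntkowska, Fedin, Gorbunov, Richtárik (2024). Communication compression for Byzantine robust learning. AISTATS.
- Shestakov, Aletov, Beznosikov (2026). On Johnson–Lindenstrauss transforms for Byzantine-robust optimization. arXiv:2610.27989.
- Vershynin (2018). *High-Dimensional Probability.* Cambridge University Press.
- Yin, Chen, Ramchandran, Bartlett (2018). Byzantine-robust distributed learning: towards optimal statistical rates. ICML.

---

# Supplementary Materials

Fix a smooth even function $\zeta:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$, vanishes outside $(-1,1)$, and has $|\zeta'|\le3$.

## A Proof of Theorem 1

**The losses.** Let $a=\sqrt{\epsilon/d}$ and $\varrho=1+\gamma\alpha(a+1)\sqrt d$. Take a smooth $\mathcal L$, bounded below and with $L$-Lipschitz gradient, that equals $a\langle\mathbf 1,\theta\rangle$ for $\|\theta\|\le2\varrho$. For small $\eta\in(0,1)$, put $s=\min\{1,\kappa_0\}(1-\beta)\alpha\eta$. For each mask $M$, let $v_M$ equal $1$ on $M$ and $\eta$ elsewhere.

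Choose smooth functions $\chi_M:\mathbb R\to[0,1]$ of period $\gamma s/2$, with disjoint supports avoiding $0$, each equal to $1$ on some interval. Define
$$\varphi(\theta)=\sigma\sum_M\chi_M(\langle\mathbf 1,\theta\rangle)\sin(\langle v_M,\theta\rangle/\sigma).$$
Then $\nabla\varphi(0)=0$, $|\varphi|\le\sigma$, and $\|\nabla\varphi\|\le\sqrt{k+\eta^2d}+O(\sigma)$ as $\sigma\to0$. For small $\sigma$ we also have:

($*$) For every $M$, every axis-parallel segment of length $\gamma s$ contains a point where $\nabla\varphi=v_M$.

Indeed, the segment has a piece of fixed length on which $\chi_M=1$. Along this piece the argument of the sine passes through a multiple of $2\pi$.

Pick $I\subset\mathcal H$ of size $f$ and $i_0\in\mathcal H\setminus I$. Let $c_i=1/\kappa_0$ on $I$ and $c_i=-1$ on $\mathcal H\setminus I$. Let $d_{i_0}=-(h-1)\eta$ and $d_i=\eta$ otherwise. Set
$$\mathcal L_i=\mathcal L+\zeta\big(\|\theta\|/(2\varrho)\big)\big(c_ia\varphi+d_i\langle\mathbf 1,\theta\rangle\big).$$
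Both $(c_i)$ and $(d_i)$ sum to zero, so $\mathcal L_{\mathcal H}=\mathcal L$. The dissimilarity vanishes outside the ball of radius $2\varrho$. Inside it, $\|\nabla\mathcal L\|^2=\epsilon$. Since $\frac1h\sum c_i^2=1/\kappa_0$, the dissimilarity there is at most $\epsilon/(\alpha\kappa_0)+o(1)$ as $\sigma\to0$ and then $\eta\to0$. So Assumption 2 holds for small $\eta$ and $\sigma$.

**The attack.** We maintain $\|\theta^t\|<\varrho$ and $\nabla\varphi(\theta^t)=v_{M_{t+1}}$ for $t\ge1$. In round 1, honest worker $i$ reports $a+d_i$ on the mask. In later rounds it reports $d_i$ if $i\notin I$, and more than $\eta$ if $i\in I$. Let $f-1$ Byzantine workers copy $i_0$.

Subtract the common term $o^t=(1-\beta)\beta^{t-1}\alpha a\mathbf 1_{M_1}$ from all momenta. At a masked coordinate there is then a number $\nu\ge(1-\beta)\alpha\eta$ such that:

- $f$ momenta equal $-(h-1)\nu$;
- $n-2f-1$ momenta equal $\nu$;
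- the $f$ momenta in $I$ are at least $\nu$.

The last Byzantine worker can place its momentum anywhere in $[-(h-1)\nu,\nu]$. This makes the trimmed mean any number in $[-\kappa_0\nu,\nu]\supseteq[-s,s]$. Hence the aggregate is $o^t+r^t$, where $r_l^t\in[-s,s]$ is chosen freely for $l\in M_t$, and $r^t_l=\beta r_l^{t-1}$ otherwise.

Let $p^t=\sum_{t'\le t}r^{t'}$. Set $r^t_l=0$ on all masked coordinates but one. On that one, restrict $r_l^t$ to $[-s,0]$ if $p_l^{t-1}\ge0$ and to $[0,s]$ otherwise. By ($*$), some such choice gives $\nabla\varphi(\theta^t)=v_{M_{t+1}}$.

Between consecutive samplings of coordinate $l$, the value $p_l$ moves by at most $s/(1-\beta)\le\alpha\eta$, in the direction opposite to its initial sign. So $|p_l^t|\le\alpha\eta$, and $\|\theta^t\|\le\gamma\alpha(a+\eta)\sqrt d<\varrho$. This closes the induction. ∎

## B Proof of Theorem 2

**Notation.** Let $c_0$ be a small absolute constant. The constants $C$ in this appendix do not depend on $c_0$, while those in the theorem are chosen after it. Put $K=\lfloor c_0\Gamma\rfloor$ in case (a) and $K=1$ in case (b). Set
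$$m=\lceil d/2\rceil,\qquad N=\frac{c_0}{\mu\delta},\qquad \lambda=\log(10^4nK),\qquad \tau=\frac{\delta}{10^4\lambda},$$
$$\rho=\tfrac13\min\{1,\sqrt{\lambda/n}\},\qquad q=\frac{c_0n}\mu,\qquad r=1+\Big\lfloor\frac{\tau Nm}{2k}\Big\rfloor .$$
Since $\tau N=c_0/(10^4\mu\lambda)$, the hypotheses give $T<Kr/2$ in case (a) and $T\le r-1$ in case (b).

We construct losses with smoothness at most $C$, initial gap at most $CK$, dissimilarity at most $CN$, and gradient norm at least $1/20$ at the output. This suffices. Replace $\mathcal L_i(\theta)$ by $(\sigma^2/b)\mathcal L_i(b\theta/\sigma)$, with $\sigma=21\sqrt\epsilon$ and $b=L/C$. For small $c_0$ this gives Assumptions 1 and 2 with $B=0$, and rescaling preserves the class of algorithms.

### B.1 Base losses and patches

Let $y\in\mathbb R^m$ denote the first $m$ coordinates of $\theta$. Draw the following independently:

- a uniform $f$-subset $\mathcal B$ of the workers;
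- distinct uniform indices $a_1,\dots,a_K\in\{m+1,\dots,d\}$;
- vectors $u^j,\xi_i^j\sim\mathcal N(0,I_m/m)$ for $j\le K$ and $i\le n$.

Write $x_j=\theta_{a_j}$ and $b_i^j=u^j+\sqrt N\xi_i^j$. Bars denote averages over $\mathcal H$. By Chebyshev's inequality and $N/h\le2c_0$, the following event $\mathcal E$ has probability at least $0.99$: for all $j$,
$$0.9\le\|u^j\|\le1.1,\qquad\|\bar b^j-u^j\|\le0.1,\qquad\tfrac1h\textstyle\sum_{i\in\mathcal H}\|b_i^j-u^j\|^2\le2N .$$

Let $Z=\{0\}\cup[3,\infty)$. For an absolute constant $\Lambda$ fixed below, define
$$V(x)=-\Lambda\int_0^x\operatorname{dist}(t,Z)\,dt,\qquad \Sigma_j=\sum_{j'<j}(3-x_{j'})_+^2,$$
$$w_j=\zeta(\Sigma_j)\zeta(x_j),\qquad \psi_j=\zeta(2\|y-u^j\|).$$
The *base losses* are
$$\Phi_i=\tfrac12\|y\|^2+\sum_jV(x_j)-\sum_jw_j\Big[\zeta(\|y\|/12)\langle b_i^j,y\rangle+x_j\psi_j\Big].$$

**Lemma B.1.** On $\mathcal E$, the average $\bar\Phi$ is $C$-smooth with initial gap at most $CK$, and the dissimilarity is at most $CN$. Moreover, $\|\nabla\bar\Phi\|\ge1/10$ wherever $x_K=0$.

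*Proof.* On the support of $w_j$ we have $|x_j|\le1$ and $x_{j'}\ge2$ for $j'<j$. These supports are therefore disjoint. Also, $\nabla\Sigma_j$ is $2$-Lipschitz and $\|\nabla\Sigma_j\|^2=4\Sigma_j\le4$ there.

Hence the last sum in $\bar\Phi$, its gradient, and the Lipschitz constant of that gradient are bounded by an absolute constant $C_1$ independent of $\Lambda$. Likewise $\|\nabla\Phi_i-\nabla\bar\Phi\|\le C\|b_i^j-\bar b^j\|$ for the one active $j$, if there is one. Since $V\ge-9\Lambda/4$ and $V'$ is $\Lambda$-Lipschitz, the first three claims follow.

Take $\Lambda=200(C_1+1)$, and suppose $x_K=0$ and $\|\nabla\bar\Phi\|<1/10$. The gradient in $x$ gives $\operatorname{dist}(x,Z^K)\le1/200$. Let $j$ be the first index with $|x_j|\le1/200$. Then $\Sigma_j\le200^{-2}$, so $w_j=1$ near the point, and
$$\nabla_y\bar\Phi=y-\nabla\big(\zeta(\|y\|/12)\langle\bar b^j,y\rangle\big)-x_j\nabla\psi_j .$$
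The last two terms have norms at most $4.8$ and $0.03$. So $\|y\|<6$, and the middle gradient equals $\bar b^j$. Consequently $\|y-u^j\|\le0.23$ and $\psi_j=1$. Then $\partial_{x_j}\bar\Phi=V'(x_j)-1\le-1$, a contradiction. ∎

For a finite set $D\subset\mathbb R^m$, put $\phi=(1-\operatorname{dist}(\cdot,D)^2/\rho^2)_+$ and
$$\chi_D(y)=\min_{y'}\big\{\phi(y')+2\|y-y'\|^2/\rho^2\big\}.$$
Then $0\le\chi_D\le1$, with $\chi_D=1$ on $D$ and $\chi_D=0$ at distance at least $\rho$ from $D$.

The function $\phi+\|\cdot\|^2/\rho^2$ is convex. So the minimizer $y^*$ is unique and $2$-Lipschitz in $y$, and $\nabla\chi_D=4(y-y^*)/\rho^2$. This gradient has norm at most $3/\rho$ and is $12/\rho^2$-Lipschitz. The *patch*
$$\pi_{j,D}=w_j\,\psi_j\,\chi_D(y)\,x_j\,\zeta(x_j/\rho)$$
therefore satisfies
$$\|\nabla\pi_{j,D}\|\le C,\qquad\operatorname{Lip}(\nabla\pi_{j,D})\le C/\rho.\tag{1}$$

### B.2 Scripts

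For each seed we define a simulated run, its *script*. All scripts share $\mathcal B$, the $a_j$, the $u^j$ and the honest $\xi_i^j$. **Each script has its own independent copies of $\xi_i^j$ for $i\in\mathcal B$.** We pad the algorithm with empty queries after round $T$.

A script has $K$ consecutive stages. Stage $j$ produces a set $D_j$ and a vector $z^j\in\{0,\pm1\}^n$. Its *blind losses* $\Psi_i^j$ are obtained from $\Phi_i-\sum_{j'<j}z_i^{j'}\pi_{j',D_{j'}}$ by substituting $x_j=\dots=x_K=0$.

The stage ends with its $r$-th round, or sooner with the first round that brings the number of its queries with $a_j\in M$ above $q$. The rounds before this last one are called *early*. In early rounds, all $n$ workers answer according to $\Psi_i^j$.

At most $q$ early queries have $a_j\in M$. Let $Q_j$ be the set of workers that receive them. Let $D_j$ be the set of their points $y$ that satisfy $\|y-u^j\|<1/2$. Put $z^j_i=-1$ on $Q_j$, put $z_i^j=1$ on the first $|Q_j|$ other workers, and put $z_i^j=0$ elsewhere. The last round is answered according to $\Phi_i-\sum_{j'\le j}z_i^{j'}\pi_{j',D_{j'}}$.

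At any point with $x_j=\dots=x_K=0$,
$$\nabla\Big(\Phi_i-\sum_{j'\le K}z_i^{j'}\pi_{j',D_{j'}}\Big)=\nabla\Psi_i^j-\big(1+z_i^j\chi_{D_j}(y)\big)w_j\psi_j\,e_{a_j}.\tag{2}$$
By induction and the zero-respecting property, every point queried in stage $j$ has this form. For an early query with $a_j\in M$, the last term of (2) vanishes, because either $\psi_j=0$, or $y\in D_j$ and $z_i^j=-1$.

Thus the whole script is a run against the fixed losses on the left of (2). No nonzero value is returned for $a_K$ before its final round. Also, a single script, together with the vectors it uses, is independent of $\mathcal B$.

Fix a stage and drop the index $j$. An early reply of worker $i$ depends on this stage's vectors only through at most $k+1$ linear measurements of $b_i$: the masked entries and $\langle b_i,y\rangle$. Let $P_i$ be the orthogonal projection onto the span of all these measurement directions. Its rank is at most $2k(r-1)\le\tau Nm$. Define the *fingerprint*
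$$v_i=P_i\xi_i/\sqrt N=P_i(b_i-u)/N .$$

Call a script *good* if at least $K/2$ stages last $r$ rounds and every stage satisfies:

- **(G1)** $\sum_{i\le n}\langle y,v_i\rangle^2\le2\tau\|y\|^2$ for all $y\in\mathbb R^m$.
- **(G2)** Every $y\in D$ has $\|y\|\le2$ and $\sum_{i\in\mathcal B}|\langle y,v_i\rangle|\ge\delta/8$.
- **(G3)** $|\bar z|\le6\rho$.

**Lemma B.2.** Each script is good with probability at least $0.99$.

*Proof.* *Lengths.* Condition on the Gaussian vectors and on $a_1,\dots,a_{j-1}$. By (2), this determines the earlier stages and the next $r-1$ rounds against $\Psi^j$. The index $a_j$ is uniform on at least $d/3$ values. By Markov's inequality, the stage is shorter than $r$ with probability at most $3(r-1)nk/(dq)\le10^{-3}$. So more than half the stages are short with probability at most $2\cdot10^{-3}$.

For the rest, condition on all the $a_j$ and on the earlier stages. Let $\mathcal T$ be the record of this stage's early measurements. Each direction is a function of earlier outcomes, so conditioning on $\mathcal T$ is ordinary Gaussian conditioning on the values $P_ib_i$.

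*(G1).* Given $(u,\mathcal T)$, the vectors $(I-P_i)\xi_i$ are independent centered Gaussians. Hence
$$\mathbb E\big[\langle\xi_i,\xi_{i'}\rangle-1_{i=i'}\mid u,\mathcal T\big]=N\langle v_i,v_{i'}\rangle-1_{i=i'}\operatorname{rank}(P_i)/m .$$
By Jensen's inequality, the right side has second moment at most $2/m$. So the Gram matrix of the $v_i$ is a diagonal matrix of norm at most $\tau$, plus an error with expected squared Frobenius norm at most $2n^2/(N^2m)$. Thus (G1) fails with probability at most $2n^2/(\tau^2N^2m)\le10^{-4}/K$.

*(G2).* Put $\Pi=I+\frac1N\sum_iP_i$. Given $\mathcal T$, the vector $u$ is Gaussian with covariance $(m\Pi)^{-1}$ and mean $\Pi^{-1}\frac1N\sum_iP_ib_i$. Therefore
$$u-\textstyle\sum_iv_i=\Pi u-\frac1N\sum_iP_ib_i$$
is conditionally centered, with covariance $\Pi/m$ of norm at most $(1+n/N)/m$.

The at most $n$ early queries with $a_j\in M$ are determined by $\mathcal T$. By Chebyshev's inequality, except with probability $Cn(1+n/N)/m\le10^{-4}/K$, we have $0.9\le\|u\|\le1.1$, and each of these queries with $\|y\|\le2$ satisfies $|\langle y,u-\sum_iv_i\rangle|\le0.1$.

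In that case every $y\in D$ has $\|y\|\le2$ and $\langle y,u\rangle\ge\|u\|(\|u\|-\frac12)\ge0.36$. Together with (G1), this shows that the numbers $t_i=|\langle y,v_i\rangle|$ satisfy
$$\textstyle\sum_it_i\ge\frac14,\qquad\sum_it_i^2\le8\tau .$$

Now use the independence of $\mathcal B$. Exponential moments of a sum sampled without replacement are at most those with replacement (Hoeffding, 1963, Theorem 4). Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we get, for $s>0$,
$$\mathbb E\,e^{-s\sum_{i\in\mathcal B}t_i}\le\exp(-s\delta/4+4s^2\delta\tau).$$
Taking $s=1/(64\tau)$ gives $\mathbb P(\sum_{\mathcal B}t_i<\delta/8)\le e^{-\delta/(1024\tau)}\le e^{-\lambda}$. A union bound over $D$ costs $ne^{-\lambda}=10^{-4}/K$.

*(G3).* The entries of $z$ sum to zero. By Hoeffding's inequality, $|\sum_{\mathcal H}z_i|=|\sum_{\mathcal B}z_i|\le\sqrt{2f\lambda}$ except with probability $2e^{-\lambda}$. Then $|\bar z|\le\min\{1,2\sqrt{\lambda/n}\}\le6\rho$.

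Summing the failure probabilities over the stages proves the lemma. ∎

**Lemma B.3.** Consider $S$ scripts with independent Byzantine vectors, and suppose $Nm\ge Cn^2\log(SnKd)$. With probability at least $0.99$, every point of every set $D_j$ of a good script is at distance at least $3\rho$ from every point $y'$ queried in another script.

*Proof.* Fix a script, a stage and $i\in\mathcal B$. Condition on everything except this script's $\xi_i^j$. The other scripts are then fixed, and $\sqrt Nv_i$ is the conditional expectation of $\xi_i^j$ given its measurements. For $\|y'\|\le3$, Jensen's inequality gives $\mathbb Ee^{s\langle y',v_i\rangle}\le e^{9s^2/(2Nm)}$. Hence
$$\mathbb P\big(|\langle y',v_i\rangle|>\tfrac1{16n}\big)\le2e^{-Nm/(4608n^2)} .$$
There are at most $S^2n^2K^2r$ such events, and $r\le2d$. With probability at least $0.99$, none occurs.

Let $y\in D_j$ in a good script. If $\|y'\|>3$, then $\|y-y'\|\ge1\ge3\rho$. Otherwise (G2), Cauchy–Schwarz and (G1) give
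$$\frac\delta{16}\le\sum_{i\in\mathcal B}|\langle y-y',v_i\rangle|\le\sqrt{2\tau f}\,\|y-y'\| .$$
So $\|y-y'\|^2\ge\delta/(512\tau n)\ge\lambda/n\ge9\rho^2$. ∎

### B.3 Proof of part (a)

The condition on $d$ allows $S=2^\ell$ in Lemma B.3. By Lemma B.2 and Markov's inequality, at least $3/4$ of the scripts are good with probability at least $0.96$. Fix an outcome in which this, $\mathcal E$, and the conclusion of Lemma B.3 all hold. For $i\in\mathcal H$, define
$$\mathcal L_i=\Phi_i-\sum_{\omega\text{ good}}\ \sum_{j\le K}z_i^{\omega,j}\,\pi_{j,D_j^\omega}.$$
These losses do not depend on which seed is actually drawn.

The patches have pairwise disjoint supports. For different $j$ this follows from the factors $w_j$, and for different $\omega$ from Lemma B.3. We now apply (1).

- By (G3), the patches add at most $6\rho\cdot C/\rho$ to the smoothness constant of the average.
- Since $\frac1h\sum_i z_i^2\le4c_0/\mu\le2N$, the dissimilarity remains at most $CN$.
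- Since $|\bar z|\le2c_0$, they change the average and its gradient by at most $Cc_0\le1/20$.

With Lemma B.1, this gives the required bounds, and $\|\nabla\mathcal L_{\mathcal H}\|\ge1/20$ wherever $x_K=0$.

Suppose the seed $\omega$ is good, and let the Byzantine workers answer as in its script. The patches of the other seeds vanish near every point that this script queries. By (2), the honest workers also answer as in the script. The real run therefore follows the script, which lasts at least $Kr/2>T$ rounds. Its output has $x_K=0$. ∎

### B.4 Proof of part (b)

Here $K=1$. For each seed, run $S=2^{n^2+10}$ scripts with independent Byzantine vectors. The condition on $d$ allows Lemma B.3 to be applied to the scripts of any one seed.

Let $\Theta$ be the finite union of the sets $D_1$ over all seeds and scripts. For each $y\in\Theta$, independently draw $z(y)$ uniformly from the vectors in $\{0,\pm1\}^{\mathcal H}$ with zero sum and at most $2q$ nonzero entries. Define
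$$\mathcal L_i=\Phi_i-\sum_{y\in\Theta}z_i(y)\,\pi_{1,\{y\}},$$
using in these patches a radius small enough that their supports are disjoint. The honest average is exactly $\bar\Phi$. The gradient bound in (1) does not depend on the radius, so on $\mathcal E$ the dissimilarity is at most $CN$.

Say that a script *matches* if $z_i(y)=-1$ for all $y\in D_1$ and all $i\in Q_1\cap\mathcal H$. Given the scripts, this has probability at least $3^{-nq}\ge2^{-n^2}$.

Fix a seed. With probability at least $0.97$, half its scripts are good and their sets $D_1$ are pairwise disjoint. These scripts match independently, so one of them matches except with probability $e^{-512}$. If the Byzantine workers follow that script, the real run agrees with it for $r-1\ge T$ rounds. The output then has $x_1=0$, and Lemma B.1 applies.

Each seed is therefore defeated, with $\mathcal E$ holding, with probability at least $0.95$. By averaging, some fixed instance defeats at least $3/4$ of the seeds. ∎

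## C Proof of Theorem 3

Note that $f\le q<n/2$ and $q\ge cn/(2H)$. Put $p=qs$, which is even.

**Lemma C.1.** For fixed vectors $x_i,x_i'$, let $\beta_i=\|x_i\|\|x_i'\|$ and $X=\sum_i(\langle A_ix_i,A_ix_i'\rangle-\langle x_i,x_i'\rangle)$. With probability at least $1-e^{-p}$,
$$|X|\le C(\sqrt q\,\|\beta\|_2+q\|\beta\|_\infty).$$

*Proof.* With fully independent signs, each row of $A_i$ contributes an independent centered term of sub-exponential norm at most $C\beta_i/s$. Bernstein's inequality (Vershynin, 2018, Theorem 2.8.1) gives
$$\mathbb P(|X|>t)\le2\exp\big(-cs\min\{t^2/\|\beta\|_2^2,\ t/\|\beta\|_\infty\}\big).$$
Integrating yields $(\mathbb EX^p)^{1/p}\le C(\sqrt q\|\beta\|_2+q\|\beta\|_\infty)$. As $X^p$ has degree $2p$ in the signs, this moment is unchanged under $2p$-wise independence. Apply Markov's inequality. ∎

Let $\gamma=\sqrt\epsilon/(4L)$, and let $\Theta$ be the set of points of $\frac\gamma{3\sqrt d}\mathbb Z^d$ with norm at most $24\gamma\Gamma$. A volume bound gives $|\Theta|\le(C\Gamma)^d$.

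**Lemma C.2.** With probability at least $1-e^{-d}$, for all $\theta\in\Theta$ and all Byzantine replies,
$$\|R-g\|\le\tfrac18\max\{\sqrt\epsilon,\|g\|\},\qquad g=\nabla\mathcal L_{\mathcal H}(\theta).$$

*Proof.* Write $g_i=\nabla\mathcal L_i(\theta)$ and $S^2=\frac1h\sum_{\mathcal H}\|g_i\|^2\le H\max\{\epsilon,\|g\|^2\}$. Let $I$ consist of the $n-2q$ honest workers with smallest $\|g_i\|$. This set does not depend on the seed. It omits between $q$ and $2q$ honest workers. Hence $\|g_i\|\le S\sqrt{n/q}$ on $I$, and $\|\sum_Ig_i-ng\|\le C\sqrt{qn}\,S$ by Cauchy–Schwarz.

Take a $\frac14$-net of the unit sphere with at most $9^d$ points $v$. Apply Lemma C.1 with $(x_i,x_i')$ equal to $(g_i,v)$, $(g_i,g_i)$ and $(v,v)$ in turn. This gives
$$\Big\|\sum_I(A_i^\top A_ig_i-g_i)\Big\|\le C\sqrt{qn}\,S,\qquad\sum_I\|y_i\|^2\le CnS^2,\qquad\max_{|U|=2q}\Big\|\sum_UA_i^\top A_i\Big\|\le Cq .$$
These hold for all $\theta\in\Theta$ except with probability $(2|\Theta|+n^{2q})9^de^{-p}\le e^{-d}$.

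The sets $I\setminus J$ and $J\setminus I$ have equal size, at most $2q$. By the choice of $J$,
$$\textstyle\sum_{J\setminus I}\|y_i\|^2\le\sum_{I\setminus J}\|y_i\|^2\le CnS^2 .$$
So the sum of $A_i^\top y_i$ over either set has norm at most $C\sqrt{qn}\,S$. Altogether $\|R-g\|\le C\sqrt{q/n}\,S$. Since $qH/n\le c$, the claim follows for small $c$. ∎

*Proof of Theorem 3.* Work on the event of Lemma C.2, and let $\theta\in\Theta$. If $\|g\|>\sqrt\epsilon$, then $\|R\|>\frac78\sqrt\epsilon$. So the algorithm stops only at a valid output.

If it does not stop, then $\|g\|\ge\frac34\sqrt\epsilon$ and $\|R-g\|\le\|g\|/6$. Rounding moves a vector by at most $1/6$, so $\|v\|\le7/6$ and
$$\langle g,v\rangle\ge\|g\|-2\|R-g\|-\|g\|/6\ge\tfrac38\sqrt\epsilon .$$
By smoothness, the loss falls by at least $(\frac3{32}-\frac{49}{1152})\frac\epsilon L\ge\frac\epsilon{20L}$. By induction, there are at most $20\Gamma$ moves and all iterates lie in $\Theta$. The number of rounds is at most $(20\Gamma+1)\lceil s/k\rceil$. ∎

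## D Proof of Proposition 1

Use $g_i$, $g$ and $S$ as in Appendix C. Each step has two phases at the same model.

First, the workers answer independent uniform masks of size $k_1=\min\{d,\lceil100dH/n\rceil\}$. Let $P$ project onto the span of the $n$ sparse replies, of dimension $w\le n$. This span contains the unbiased RandK average of the honest replies, so $\mathbb E\|(I-P)g\|^2\le S^2/(50H)$.

Second, the server draws a common mask by leverage-score sampling (Drineas et al., 2006). It takes $100n$ independent indices, choosing $l$ with probability $P_{ll}/w$. Summing over the sampled indices, put
$$\mathcal Sx=\frac w{100n}\sum_l\frac{x_l}{P_{ll}}Pe_l,$$
with $\mathcal S=0$ if $w=0$. For every $x$ fixed before this draw, $\mathbb E\,\mathcal Sx=Px$ and $\mathbb E\|\mathcal Sx-Px\|^2\le\|x\|^2/100$.

The server applies $\mathcal S$ to the replies, then CWTM, then $P$, and calls the result $R$. For small $c$,
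$$\mathbb E\|R-g\|^2\le\frac{S^2}{50H}+3\kappa(G^2+B^2\|g\|^2)+\frac{\|g\|^2}{50}\le\frac{\epsilon+\|g\|^2}4 .$$
The step $\theta\leftarrow\theta-R/L$ lowers the loss by at least $(\|g\|^2-\|R-g\|^2)/(2L)$. Summing over $\lceil4\Gamma\rceil$ steps shows that a uniformly chosen iterate has $\mathbb E\|g\|^2\le\epsilon$. Each step takes $O(1+\alpha H/n+n/k)$ rounds. The algorithm is zero-respecting because $R$ lies in the span of the replies. ∎
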